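\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ct}{\mathsf{ct}}
\newcommand{\ca}{\mathsf{ca}}
\newcommand{\pca}{\mathsf{pca}}
\newcommand{\pref}{\mathsf{pref}}
\newcommand{\NE}{\mathsf{NE}}
\newcommand{\ENE}{\exists\mathsf{NE}}
\newcommand{\GR}{\mathsf{GR}}
\newcommand{\EM}{\mathsf{EM}}
\newcommand{\RCG}{\mathrm{RCG}}
\newcommand{\Res}{\mathit{Res}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\dem}{\mathsf{dem}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\PTIME}{\mathrm{PTime}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\Sig}{\Sigma_2^p}
\newcommand{\problem}[3]{\par\medskip\noindent
\begin{minipage}{\linewidth}\hrule height 1pt\smallskip
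\textsf{#1}\smallskip\hrule\smallskip
\textbf{(in)} #2\par\textbf{(out)} #3\smallskip\hrule
\end{minipage}\par\medskip}

\title{Nash Equilibria under Resource Contention:\\
A Complexity Classification by Players, Goals, and Bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a resource contribution game, each player puts bundles of resources into a common pool and hopes to draw his goal from it. Troquard proved that verifying a pure Nash equilibrium is $\coNP$-complete when the players are publicly or privately averse to contention. His proof needs both many players and large goals, and he left open the complexity of deciding whether such players have an equilibrium.

We prove that this existence problem is $\Sig$-complete. Both hardness results hold with two players, unbounded goals, and bundles of size four. They also hold with unboundedly many players, goals of size two, and bundles of size two (public aversion) or three (private aversion). Lowering any of these constants makes verification polynomial.

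More generally, with multisets written out in full, we classify both problems under every combination of bounds on the number of players, the size of goals, and the size of bundles. One family is exceptional. With a fixed number of at least three contention-averse players, unbounded goals, and bundles of size three, verification is polynomial-time equivalent to Exact Matching, and existence is $\NP$-complete if and only if Exact Matching is in $\coNP$. The classification also shows that, with atomic endowments, existence is $\NP$-complete for contention-tolerant and for privately averse players.
\end{abstract}

\section{Introduction}

An agent who adds to a common pool also changes what the others can hope to take from it. A contribution may bring a neighbour's goal within reach, and so create a rival for something scarce. When resources come in indivisible packages, an agent who dislikes rivalry must provide enough for himself without providing too much for the others.

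The \emph{resource contribution games} (RCGs) of Troquard~\cite{Tro24} model this situation. Every player owns a bag of bundles, contributes a part of it, and wants one specific bundle from the pool. A \emph{contention-tolerant} player only asks that his goal be in the pool. A \emph{public contention-averse} player also asks that no resource be oversubscribed. A \emph{private contention-averse} player asks this only of the resources in his own goal. Other things being equal, everyone prefers to contribute less.

\begin{example}\label{ex:lab}
Ada and Ben share a laboratory. Ada needs a session on the microscope and three reagents $p$, $q$, $r$. She can book the only session, and she owns four kits, containing respectively $p$, $q$, $r$, and both $p$ and $q$. Every kit also contains a vial of buffer. Ben owns nothing, and needs the microscope and three vials of buffer. If Ada opens three kits, Ben will claim the microscope too. To avoid this, she must cover her needs with two kits.
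\end{example}

\paragraph{What was known.}
Let $\NE$ be the problem of deciding whether a profile is a pure Nash equilibrium, and $\ENE$ the problem of deciding whether a game has one. The central hardness theorem of~\cite{Tro24} says that $\NE$ is $\coNP$-complete for both kinds of contention-aversity. The same paper shows that $\NE$ is in $\PTIME$ when the players are contention-tolerant, or when endowments consist of atomic resources. It leaves three questions open.
\begin{enumerate}
\item Does the hardness of $\NE$ survive a bound on the number of players, or on the size of goals?
\item For contention-averse players, $\ENE$ is in $\Sig$. What is a lower bound?
\item With atomic endowments, how hard is $\ENE$ for contention-tolerant and for private contention-averse players?
\end{enumerate}
We know of no later work that answers them.

\paragraph{Three parameters.}
We answer these questions as parts of one classification. We bound the number of players by $n$, the size of goals by $g$, and the size of the bundles in the endowments by $b$. Each bound is a constant or $\infty$. As in~\cite{Tro24}, multisets are given by listing their elements.

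We show that $\NE$ is $\coNP$-complete and $\ENE$ is $\Sig$-complete as soon as $(n,g,b)$ is coordinatewise at least one of
\[
\begin{array}{ll}
(2,\infty,4),\ (\infty,2,2) & \text{for public contention-aversity,}\\
(2,\infty,4),\ (\infty,3,2),\ (\infty,2,3) & \text{for private contention-aversity.}
\end{array}
\]
For the triples $(n,\infty,3)$ with $3\le n<\infty$, the problem $\NE$ is equivalent to Exact Matching in general graphs. That problem has a randomized polynomial algorithm, and its derandomization is a long-standing question. For every other triple, $\NE$ is in $\PTIME$. Wherever we place $\NE$ in $\PTIME$, and for contention-tolerant players throughout, we determine whether $\ENE$ is in $\PTIME$ or $\NP$-complete.

\paragraph{Outline.}
Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:verif} classifies verification (Theorem~\ref{thm:verif}), using reductions that are built to apply to existence as well. Section~\ref{sec:exist} classifies existence (Theorem~\ref{thm:exist}). Section~\ref{sec:concl} gathers the results in a table and discusses related work and remaining questions.

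\section{Preliminaries}\label{sec:prelim}

The model is that of~\cite{Tro24}, which we restate with vectors.

\subsection{Bundles, bags, and games}

Let $\Res$ be a finite set of atomic resources. A \emph{bundle} is a vector in $\mathbb N^{\Res}$. We write bundles as products: $A^2\cdot B$ has two copies of $A$ and one of $B$. The \emph{size} of a bundle $\beta$ is the sum of its entries, and $\supp(\beta)$ is the set of resources that occur in it. Inequalities, minima and maxima of vectors are coordinatewise. A \emph{bag} $C$ is a finite multiset of bundles, and $\flat(C)$ is their sum. We assume that bags contain no empty bundle, since one would never be contributed in an equilibrium. Throughout, bundles and bags are encoded by listing their elements, so multiplicities are in unary.

\begin{definition}
An \emph{RCG} consists of a finite set $N$ of players and, for each $i\in N$, a bundle $\gamma_i$ (his \emph{goal}) and a bag $\epsilon_i$ (his \emph{endowment}). For $n,g,b\in\{1,2,\dots\}\cup\{\infty\}$, the class $\RCG(n,g,b)$ contains the games with at most $n$ players, goals of size at most $g$, and endowments made of bundles of size at most $b$.
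\end{definition}

The class $\RCG(\infty,\infty,1)$ is called RCGBAR in~\cite{Tro24}. A \emph{dummy} is a player with an empty endowment. A \emph{profile} $P$ assigns a bag $P_i\subseteq\epsilon_i$ to each player. Its \emph{supply} is $\sum_i\flat(P_i)$. For $S\subseteq N$ we put $\gamma_S=\sum_{j\in S}\gamma_j$.

\subsection{Contention and preferences}

For a supply $x$, let
\[
\sat(x)=\{j\in N\mid\gamma_j\le x\},\qquad \dem(x)=\gamma_{\sat(x)}.
\]
Both maps are monotone. We call the players of $\sat(x)$ \emph{satisfied} (``potentially satisfied'' in~\cite{Tro24}), and $\dem(x)$ the \emph{demand}. A resource $r$ is \emph{oversubscribed} when $\dem(x)(r)>x(r)$. This can only happen if $r$ occurs in the goals of at least two satisfied players.

The three kinds of preferences are contention-tolerant ($\ct$), public contention-averse ($\ca$), and private contention-averse ($\pca$). Put $W_i=\emptyset$ for $\ct$, $W_i=\Res$ for $\ca$, and $W_i=\supp(\gamma_i)$ for $\pca$.

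\begin{definition}
A supply $x$, or a profile with supply $x$, is \emph{good} for $i$ if $\gamma_i\le x$ and no resource of $W_i$ is oversubscribed. Player $i$ \emph{strictly prefers} $P$ to $Q$ if $P$ is good for him and $Q$ is not, or if both or neither are good for him and $P_i\subsetneq Q_i$. A profile $P$ is a (pure Nash) \emph{equilibrium} if no player $i$ strictly prefers some $(P_{-i},C)$ with $C\subseteq\epsilon_i$ to $P$.
\end{definition}

A bag $C\subseteq\epsilon_i$ is a \emph{good reply} of $i$ to $P$ if $(P_{-i},C)$ is good for $i$. A player who contributes to a profile that is not good for him always gains by contributing nothing. This gives the following description, which we use constantly.

\begin{fact}\label{fact:ne}
A profile $P$ is an equilibrium iff for every player $i$, either $P_i$ is an inclusion-minimal good reply, or $i$ has no good reply and $P_i=\emptyset$. In particular, an equilibrium is good for everyone who contributes to it.
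\end{fact}

In Example~\ref{ex:lab}, the goals are $M\cdot p\cdot q\cdot r$ and $M\cdot v^3$, and Ada's endowment is $\{M,\ v\cdot p,\ v\cdot q,\ v\cdot r,\ v\cdot p\cdot q\}$. Under $\ca$ and $\pca$ her only good reply is $\{M,\ v\cdot r,\ v\cdot p\cdot q\}$, which gives the only equilibrium.

\subsection{Decision problems}

\problem{NASH EQUILIBRIUM ($\NE^\pref$)}{An RCG and a profile $P$.}{Is $P$ an equilibrium under $\pref$?}
\problem{NASH EQUILIBRIUM EXISTENCE ($\ENE^\pref$)}{An RCG.}{Does it have an equilibrium under $\pref$?}
\problem{EXACT MATCHING ($\EM$)}{A graph whose edges are red or blue, and an integer $k$.}{Is there a perfect matching with exactly $k$ red edges?}

Goodness can be tested in polynomial time. So $\NE^\pref$ is in $\coNP$ and $\ENE^\pref$ is in $\Sig$. The problem $\EM$ was introduced in~\cite{PY82}, and it is in $\mathrm{RP}$~\cite{MVV87}. We also use the following results.

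\begin{fact}[{\cite[Theorems 2, 4, 5 and Corollary 1]{Tro24}}]\label{fact:known}
The problem $\NE^\ct$ is in $\PTIME$. So are $\NE^\ca$ and $\NE^\pca$ when $n=1$ or $b=1$. Under $\ca$, every game with $b=1$ has an equilibrium.
\end{fact}

\section{The complexity of verification}\label{sec:verif}

In this section $\pref\in\{\ca,\pca\}$ unless we say otherwise.

Let $\psi=c_1\land\dots\land c_m$, with $m\ge1$, be a 3CNF over disjoint sets of variables $X\ne\emptyset$ and $Y$. We identify a valuation $\alpha$ of $X$ with the set of literals it makes true. We call $\alpha$ \emph{refuting} if no extension of it satisfies $\psi$. Deciding whether a given $\alpha$ is refuting is $\coNP$-complete. Deciding whether some $\alpha$ is refuting is $\Sig$-complete~\cite{Sto76,Wra76}.

\begin{definition}\label{def:enc}
A class of games \emph{encodes refutation} under $\pref$ if one can compute in polynomial time, from $(\psi,X,Y)$, a game of the class and, given also $\alpha$, a profile $P^\alpha$ of this game, such that:
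\begin{enumerate}
\item[(R1)] every equilibrium is of the form $P^\alpha$;
\item[(R2)] $P^\alpha$ is an equilibrium iff $\alpha$ is refuting.
\end{enumerate}
\end{definition}

On such a class, $\NE^\pref$ is $\coNP$-hard and $\ENE^\pref$ is $\Sig$-hard.

\subsection{Two players}

We let player~2 choose $\alpha$, and let player~1 face a covering problem like Ada's. The difficulty is (R1). There is no third player to disturb the unwanted profiles, so the same two players must also do that.

\begin{lemma}\label{lem:two}
The class $\RCG(2,\infty,4)$ encodes refutation under $\ca$ and under $\pca$.
\end{lemma}

\begin{proof}
\emph{A set system.} The universe $U$ consists of the clauses $c_1,\dots,c_m$, an element $f_l$ for every literal $l$ over $X$, and \emph{ring elements} $e_{z,h}$ for $z\in X\cup Y$ and $h\in\mathbb Z/(2m+2)\mathbb Z$. For every variable $z$ and $0\le j\le m$, start from the sets
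\[
S_{z,j}=\{e_{z,2j},e_{z,2j+1}\},\qquad S_{\lnot z,j}=\{e_{z,2j+1},e_{z,2j+2}\}.
\]
Add $c_j$ to $S_{l,j}$ when $j\ge1$ and the literal $l$ occurs in $c_j$. Add $f_l$ to $S_{l,0}$ when $l$ is a literal over $X$. Let $k=(m+1)|X\cup Y|$. There are $2k$ sets, each of size at most three, and together they cover $U$. Put $U_\alpha=U\setminus\{f_l\mid l\notin\alpha\}$.

There are $2k$ ring elements, two in each set. So a cover of the ring elements by at most $k$ sets has exactly $k$ sets and partitions every ring. An even cycle has just two perfect matchings. Hence these covers are exactly the families $\{S_{l,j}\mid l\text{ is true},\ 0\le j\le m\}$ given by the valuations of $X\cup Y$. Such a family covers $U_\alpha$ iff the valuation extends $\alpha$ and satisfies $\psi$. Thus $U_\alpha$ has a cover by at most $k$ sets, and then by exactly $k$, iff $\alpha$ is not refuting.

\emph{The game.} The resources are the elements of $U$, together with $A$, $B$, $R$, and $s_z$ for $z\in X$. We view each set $S_{l,j}$ as a bundle, and define
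\begin{align*}
\gamma_1&=A\cdot R^{k-1}\cdot\prod_{u\in U}u, &
\epsilon_1&=\{A\cdot B\}\uplus\{R\cdot S_{l,j}\mid\text{all }l,j\},\\
\gamma_2&=B\cdot R^{k+1}\cdot\prod_{z\in X}s_z, &
\epsilon_2&=\{s_z\cdot f_z,\ s_z\cdot f_{\lnot z}\mid z\in X\}\uplus\{2k\text{ copies of }R\cdot A\}.
\end{align*}
The two goals share only $R$. So under both preferences, a supply $x$ is good for a player iff he is satisfied and either the other player is not, or $x(R)\ge2k$. In $P^\alpha$, player~1 contributes $\epsilon_1$. For each $z\in X$, player~2 contributes $s_z\cdot f_l$, where $l$ is the literal of $z$ that is not in $\alpha$.

\emph{Proof of (R1).} Let $P$ be an equilibrium.

Suppose $P_1=\emptyset$. Then $B$ is absent, so player~2 is unsatisfied and $P_2=\emptyset$. But then $\epsilon_1$ is a profitable deviation: it satisfies player~1, and the resources $s_z$ remain absent. Hence $P_1\neq\emptyset$, and $P$ is good for player~1.

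Suppose $P_2=\emptyset$. Then player~2 is unsatisfied, and $A\cdot B\in P_1$ because player~1 needs $A$. So $\epsilon_2$ is a good reply of player~2, a contradiction.

Thus $P$ is good for both players. It follows that $A\cdot B\in P_1$, and that at least $2k$ copies of $R$ are supplied. If $P_2$ contained $R\cdot A$, player~1 could withdraw $A\cdot B$ and be the only satisfied player. So player~2 supplies no $R$, which forces $P_1=\epsilon_1$. Finally, for each $z\in X$, the bag $P_2$ has a bundle containing $s_z$, and by minimality only one. So $P=P^\alpha$ for some $\alpha$.

\emph{Proof of (R2).} The profile $P^\alpha$ is good for both players, and player~2 cannot withdraw anything without losing some $s_z$. Let $C\subsetneq\epsilon_1$ be a good reply of player~1. It contains $A\cdot B$, so it has fewer than $2k$ copies of $R$. Player~2 must therefore be unsatisfied. Since $B$ and all $s_z$ are present, $C$ has at most $k$ copies of $R$. Since player~1 is satisfied, the sets in $C$ cover $U_\alpha$. So $\alpha$ is not refuting. Conversely, if $\alpha$ is not refuting, then $A\cdot B$ and a cover of $U_\alpha$ by exactly $k$ sets form a good reply strictly included in $\epsilon_1$.
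\end{proof}

\subsection{Small goals}

We use a version of Karp's graph of a formula~\cite{Kar72}. Let $O$ be the set of the $3m$ occurrences of literals in $\psi$, and $L$ the set of literals over $X$. The \emph{conflict graph} $H$ has vertex set $V=O\uplus L$. Two distinct vertices are adjacent if they are occurrences in the same clause, or if their literals are complementary. An independent set contains at most $m$ vertices of $O$, and
\begin{equation}\label{eq:conflict}
\alpha\text{ is not refuting}\iff\alpha\cup I\text{ is independent for some }I\subseteq O\text{ with }|I|=m.
\end{equation}

\begin{lemma}\label{lem:small}
The class $\RCG(\infty,2,2)$ encodes refutation under $\ca$. The classes $\RCG(\infty,3,2)$ and $\RCG(\infty,2,3)$ encode refutation under $\pca$.
\end{lemma}

\begin{proof}
The resources are the vertices of $H$, together with $A,B,T,D_1,D_2,D_3$, and $s_z$ for $z\in X$. The three games have the following players in common.
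\begin{itemize}
\item For each $z\in X$, a \emph{selector} has goal $s_z$ and endowment $\{s_z\cdot z,\ s_z\cdot\lnot z\}$.
\item Three \emph{cycle players} have goals $T\cdot D_1$, $D_2$, $D_3$, and respective endowments $\{D_1\cdot D_2\}$, $\{D_2\cdot D_3\}$, $\{D_3\cdot D_1\}$.
\item A \emph{challenger} has goal $A\cdot B$.
\end{itemize}
The games differ in the challenger's endowment and in their dummies. Let $k=m+|X|\ge2$.
\begin{enumerate}
\item[(a)] \emph{For $\ca$ and $(\infty,2,2)$.} The challenger owns $B\cdot T$, and $A\cdot o$ for each $o\in O$. There are $m-1$ dummies with goal $A$. For each edge $uv$ with an end in $O$, there are two dummies with goal $u\cdot v$.
\item[(b)] \emph{For $\pca$ and $(\infty,3,2)$.} The challenger's endowment is as in (a). There are $m-1$ dummies with goal $A$. For each edge $uv$, there are $3m$ dummies with goal $A\cdot u\cdot v$.
\item[(c)] \emph{For $\pca$ and $(\infty,2,3)$.} The challenger owns $k+1$ copies of $B\cdot T$, and one $A\cdot u\cdot v$ for each unordered pair of distinct non-adjacent vertices. There are $\binom k2-1$ dummies with goal $A$. For each $v\in V$, there is one dummy with goal $B\cdot v$.
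\end{enumerate}
In $P^\alpha$, each selector contributes his bundle whose literal is in $\alpha$, the second cycle player contributes his bundle, and nobody else contributes.

\emph{Proof of (R1).} Let $P$ be an equilibrium, and suppose that the challenger contributes. Then $P$ is good for him. So $B$ is present, and with it $T$. In case (a), moreover, nothing is oversubscribed. Each of $T,D_1,D_2,D_3$ occurs in a single goal and is never oversubscribed. The choices of the cycle players affect neither the supply nor the demand of any other resource. So $P$, and any deviation from $P$ by a cycle player, is good for that player iff it satisfies him. As $T$ is present, each cycle player contributes iff his predecessor on the cycle does not. This is impossible on a cycle of length three.

So the challenger contributes nothing. As long as this is the case, no dummy is satisfied and nothing is oversubscribed, whatever the others do. By Fact~\ref{fact:ne}, each selector contributes exactly one bundle. The first cycle player lacks $T$ and abstains. Hence the second contributes and the third abstains. So $P=P^\alpha$ for some $\alpha$.

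\emph{Proof of (R2).} The last paragraph also shows that only the challenger can have a profitable deviation from $P^\alpha$. He is unsatisfied, so he has one iff he has a good reply. We show that this is equivalent to the right side of~\eqref{eq:conflict}.

In (a) and (b), a reply that satisfies him consists of $B\cdot T$ and the bundles $A\cdot o$ for $o$ in a non-empty set $I\subseteq O$. The vertices present are those of $\alpha\cup I$, one copy each. In (a), $A$ is oversubscribed iff $|I|<m$, and some vertex is oversubscribed iff $\alpha\cup I$ contains an edge. In (b), the demand for $A$ is $m$ if $\alpha\cup I$ is independent, and it exceeds $3m\ge|I|$ otherwise. In both cases, the reply is good iff $|I|\ge m$ and $\alpha\cup I$ is independent.

In (c), consider a reply that satisfies him, and let $J\supseteq\alpha$ be the set of vertices then present. The demand for $A$ is $\binom k2$, and the demand for $B$ is $1+|J|$. If the reply is good, then $|J|\le k$, and $J$ contains at least $\binom k2$ distinct non-adjacent pairs. So $J$ is independent and of size $k$. Being independent, it contains no literal of $L\setminus\alpha$, so we may take $I=J\setminus\alpha$. Conversely, given $I$ as in~\eqref{eq:conflict}, all copies of $B\cdot T$ together with the bundles $A\cdot u\cdot v$ for the pairs in $\alpha\cup I$ form a good reply.
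\end{proof}

We turn to algorithms, for which one auxiliary problem suffices.

\problem{GOOD REPLY ($\GR^\pref$)}{An RCG, a player $i$, a vector $y$ (in unary), and a bag $E\subseteq\epsilon_i$.}{Is there $C\subseteq E$ such that $y+\flat(C)$ is good for $i$?}

To verify a profile $P$, we first check that it is good for every contributor. Then, for each $i$, we let $y$ be the supply of the other players. If $P$ is not good for $i$, we query $E=\epsilon_i$. Otherwise we query each bag $E$ obtained by deleting one bundle from $P_i$. By Fact~\ref{fact:ne}, $P$ is an equilibrium iff the first check succeeds and all answers are negative.

Our algorithms use a standard dynamic program, which adds one list at a time and discards duplicates.

\begin{fact}\label{fact:sums}
Fix $d$. Given lists of vectors of $\mathbb N^d$ in unary, one can compute in polynomial time all the sums that use one vector from each list.
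\end{fact}

\begin{proposition}\label{prop:smallgoals}
The problem $\GR^\pref$ is in $\PTIME$ on $\RCG(\infty,1,\infty)$. The problem $\GR^\pca$ is in $\PTIME$ on $\RCG(\infty,2,2)$.
\end{proposition}

\begin{proof}
Let $g=1$, and let $d_r$ be the number of players with goal $r$. Then $r$ is oversubscribed in $x$ iff $0<x(r)<d_r$. Under $\pca$, a player with goal $r$ finds $x$ good iff $x(r)\ge d_r$, and a player with an empty goal finds every supply good. So it suffices to test $C=E$.

Under $\ca$, repeat the following while some $r$ is oversubscribed in $y+\flat(E)$. No sub-bag of $E$ reaches $d_r$ copies of $r$, so every solution has supply zero on $r$. If $y(r)>0$, answer no. Otherwise delete from $E$ the bundles that contain $r$; this loses no solution. When the loop ends, nothing is oversubscribed in $y+\flat(E)$, and the answer is yes iff $\gamma_i\le y+\flat(E)$.

Now let $g=b=2$ and $\pref=\pca$, so that $|W_i|\le2$. Removing a bundle disjoint from $W_i$ from a solution leaves the supply on $W_i$ unchanged and does not raise the demand. So we delete these bundles from $E$. The rest splits into a group $E_0$ of bundles supported in $W_i$ and, for each $p\notin W_i$, a possibly empty group $E_p$ of bundles $r\cdot p$ with $r\in W_i$. A group has at most five distinct bundles, hence polynomially many sub-bags.

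For $r\in W_i$ and $p\notin W_i$, let $\delta_p(r)$ be the number of players with goal $r\cdot p$. If $x\ge\gamma_i$, then every resource of $W_i$ is present, and on $W_i$ we have
\[
\dem(x)=\sum_{j:\ \supp(\gamma_j)\subseteq W_i,\ \gamma_j\le x}\gamma_j\ +\sum_{p\notin W_i:\ x(p)\ge1}\delta_p .
\]
The first sum depends only on the restriction of $x$ to $W_i$. For each sub-bag of each group, record two vectors in $\mathbb N^{W_i}$. The first is its supply on $W_i$. The second is $\delta_p$ if it is a sub-bag $C_p$ of $E_p$ with $y(p)+|C_p|\ge1$, and zero otherwise. The sum of these records over all groups determines whether the resulting supply is good for $i$. We conclude with Fact~\ref{fact:sums}.
\end{proof}

\subsection{A bounded number of players}

\begin{proposition}\label{prop:both}
Let $n$ and $g$ be finite. For all three kinds of preferences, $\NE^\pref$ and $\ENE^\pref$ are in $\PTIME$ on $\RCG(n,g,\infty)$.
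\end{proposition}

\begin{proof}
Let $x=y+\flat(C)$ be good for $i$. The vector $v=\min(x,\dem(x))$ has size at most $ng$. So some $C'\subseteq C$ with at most $ng$ bundles has $x'=y+\flat(C')\ge v$. Then $\gamma_i\le v\le x'$, and for $r\in W_i$ we have $\dem(x')(r)\le\dem(x)(r)=v(r)\le x'(r)$. Thus $x'$ is good for $i$.

Consequently $\GR^\pref$, and with it $\NE^\pref$, can be solved by enumeration. Moreover, each player contributes at most $ng$ bundles in an equilibrium, which leaves polynomially many profiles to test.
\end{proof}

When goals are large, only a few resources need to be limited from above: one for each player who is to remain unsatisfied.

\begin{lemma}\label{lem:normal}
Fix a finite $n$. From an instance of $\GR^\pref$ with at most $n$ players, one can compute in polynomial time a list of triples $(K,\ell,E')$ with the following properties. In each triple, $K\subseteq\Res$ has at most $n-1$ elements, $\ell\in\mathbb N^{\Res}$ is in unary, $E'\subseteq E$, every bundle of $E'$ meets $K$, and $\ell\le\flat(E')$ on $K$. The instance is positive iff, for some triple, there is $C\subseteq E'$ such that
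\begin{equation}\label{eq:normal}
\flat(C)=\ell\text{ on }K,\qquad\flat(C)\ge\ell\text{ outside }K.
\end{equation}
\end{lemma}

\begin{proof}
A supply $x$ is good for $i$ iff there are a set of players $S\ni i$, and resources $w_j$ for $j\notin S$, such that
\[
x\ge\gamma_S\text{ on }W_i,\qquad x(w_j)<\gamma_j(w_j)\text{ for all }j\notin S.
\]
Indeed, if $x$ is good we take $S=\sat(x)$. Conversely, the first condition gives $x\ge\gamma_i$, since $\supp(\gamma_i)\subseteq W_i$. The second gives $\sat(x)\subseteq S$, hence $\dem(x)\le\gamma_S\le x$ on $W_i$.

Enumerate the polynomially many choices of $S$ and $(w_j)$, and let $K=\{w_j\mid j\notin S\}$. All upper bounds concern $K$. So the bundles disjoint from $K$ may all be contributed; we add them to $y$ and call the remaining bag $E'$. Enumerate the values $\ell\le\flat(E')$ on $K$ for which $y+\ell$ meets all the bounds on $K$. For $r\notin K$, let $\ell(r)=\max(0,\gamma_S(r)-y(r))$ if $r\in W_i$, and $\ell(r)=0$ otherwise.
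\end{proof}

We call the atoms of a bundle that lie outside $K$ its \emph{free atoms}. A bundle of $E'$ has at most $b-1$ of them, counted with multiplicity. For $b=3$, bundles thus behave like edges of a graph.

\begin{proposition}\label{prop:matching}
Fix a finite $n$.
\begin{enumerate}
\item On $\RCG(n,\infty,2)$, the problem $\GR^\pref$ is in $\PTIME$.
\item On $\RCG(n,\infty,3)$, it reduces in polynomial time to a disjunction of instances of $\EM$.
\item On $\RCG(2,\infty,3)$, it is in $\PTIME$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to decide~\eqref{eq:normal} for one triple $(K,\ell,E')$.

(1) For each $p\notin K$, form the possibly empty group of the bundles whose free atom is $p$. Form one more group from the bundles without free atoms. Each group has a bounded number of distinct bundles. For the group of $p$, list the supplies on $K$ of its sub-bags with at least $\ell(p)$ bundles. For the last group, list the supplies of all its sub-bags. By Fact~\ref{fact:sums}, we can test whether the restriction of $\ell$ to $K$ is a sum of one vector from each list.

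(2) We treat copies of a bundle as distinct. For each $r\notin K$, create $\ell(r)$ vertices labelled $r$, called \emph{tokens}. Let $\tau$ be the total number of tokens. For each bundle of $E'$, create two vertices called \emph{ports}, joined by an \emph{idle edge}. Use the free atoms of the bundle as labels of distinct ports, leaving any other port unlabelled. Join each token to every port with the same label. For an integer $c$ with $\tau/2\le c\le|E'|$, the graph $\Gamma_c$ is obtained by adding $2c-\tau$ \emph{spare} vertices, adjacent to all ports.

In a perfect matching of $\Gamma_c$, exactly $2c$ ports are matched to tokens or spare vertices, and the others are matched by idle edges. So the bundles whose idle edge is unused form a bag $C$ with $|C|=c$ and $\flat(C)\ge\ell$ outside $K$. Conversely, every such $C$ arises in this way: match the tokens to suitable ports of $C$, and the remaining ports of $C$ to the spare vertices.

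Write $K=\{r_0,\dots,r_{d-1}\}$, and let $\omega(v)=\sum_{j<d}v(r_j)(3|E'|+1)^j$. The entries of $\flat(C)$ and $\ell$ on $K$ are at most $3|E'|$. Hence they agree on $K$ iff $\omega(\flat(C))=\omega(\ell)$. For $\beta\in E'$, the number $\omega(\beta)$ is positive and polynomially bounded. Replace the idle edge of $\beta$ by a path of $2\omega(\beta)-1$ edges, and colour its odd-numbered edges red. All other edges are blue. On this path, a perfect matching uses either all $\omega(\beta)$ red edges, covering both ports, or all blue edges, covering neither. So~\eqref{eq:normal} has a solution iff, for some $c$, the resulting graph has a perfect matching with exactly $\omega(\flat(E'))-\omega(\ell)$ red edges.

(3) If $K=\emptyset$, then $E'$ is empty and there is nothing to choose. Let $K=\{r\}$. For $h=1,2,3$, let $E_h$ consist of the bundles of $E'$ with $h$ copies of $r$. These have at most $3-h$ free atoms. Keep the tokens of part~(2), and enumerate the non-negative integers $c_1,c_2,c_3,t$ such that
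\[
c_h\le|E_h|,\qquad c_1+2c_2+3c_3=\ell(r),\qquad t\le c_2,\qquad 0\le\tau-t\le2c_1.
\]
Give each bundle of $E_1$ two ports and an idle edge as before, and add $2c_1-(\tau-t)$ spare vertices adjacent to exactly these ports. Give each bundle of $E_2$ a single port, labelled by its free atom if it has one, and add $|E_2|-t$ spare vertices adjacent to exactly these single ports. Join each token to all ports with its label.

A perfect matching assigns exactly $t$ tokens to bundles of $E_2$. The other $\tau-t$ tokens and the first kind of spare vertices then occupy the ports of exactly $c_1$ bundles of $E_1$. Take these $t+c_1$ bundles, any $c_2-t$ further bundles of $E_2$, and any $c_3$ bundles of $E_3$. This solves~\eqref{eq:normal}.

Conversely, given a solution $C$, let $c_h$ be its number of bundles from $E_h$. Assign the tokens to distinct free atoms of $C$ with the right labels, and let $t$ count those assigned within $E_2$. These numbers are among those enumerated. The assignment extends to a perfect matching, using the idle edges of $E_1\setminus C$ and the spare vertices. Finally, the existence of a perfect matching is decidable in polynomial time~\cite{Edm65}.
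\end{proof}

With a third player, Exact Matching cannot be avoided.

\begin{lemma}\label{lem:em}
From an instance of $\EM$ one can compute in polynomial time a game in $\RCG(3,\infty,3)$ such that, under $\ca$ and under $\pca$, no profile other than the empty one is an equilibrium, and the empty profile is an equilibrium iff the instance is negative.
\end{lemma}

\begin{proof}
We may assume that the graph has $2h$ vertices and that $0\le k\le h$. The resources are the vertices, $\mathsf{red}$, $\mathsf{blue}$, $A$, $B$ and $M$. Let $\mathsf{col}(uv)$ be the colour of the edge $uv$, and define
\begin{align*}
\gamma_1&=M\cdot A\cdot\textstyle\prod_v v, &
\epsilon_1&=\{M,\ A\cdot B\}\uplus\{\mathsf{col}(uv)\cdot u\cdot v\mid uv\text{ an edge}\},\\
\gamma_2&=M\cdot B\cdot\mathsf{red}^{k+1}, &
\epsilon_2&=\{M\cdot A\}\uplus\{k+1\text{ copies of }\mathsf{red}\},\\
\gamma_3&=M\cdot\mathsf{blue}^{h-k+1}, & \epsilon_3&=\emptyset.
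\end{align*}
The resource $M$ occurs in all goals, and no other resource is shared. So $x$ is good for a player iff he is satisfied and $|\sat(x)|\le x(M)$.

Let $P$ be an equilibrium with $P_1\ne\emptyset$. It is good for player~1. If $P_2=\emptyset$, then $P_1$ contains $M$ and $A\cdot B$, and only player~1 is satisfied. Then $\epsilon_2$ is a profitable deviation for player~2. So $P_2\ne\emptyset$, and $P$ is good for player~2 as well. This requires $A\cdot B\in P_1$ and both copies of $M$, so $M\cdot A\in P_2$. But then player~1 gains by withdrawing $A\cdot B$. Hence $P_1=\emptyset$ in every equilibrium. Then $B$ is absent, and $P_2=\emptyset$ too.

At the empty profile, player~2 has no good reply, for lack of $B$. A reply of player~1 is good iff it contains $M$ and $A\cdot B$, and its edges cover all vertices, with at most $k$ red and at most $h-k$ blue edges. Such a set of edges is precisely a perfect matching with $k$ red edges.
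\end{proof}

\subsection{The classification}

A triple \emph{dominates} another if it is at least as large in each coordinate.

\begin{definition}
A triple $(n,g,b)$ is \emph{hard for $\ca$} if it dominates $(2,\infty,4)$ or $(\infty,2,2)$. It is \emph{hard for $\pca$} if it dominates $(2,\infty,4)$, $(\infty,3,2)$ or $(\infty,2,3)$. It is \emph{borderline} for $\ca$ and for $\pca$ if $3\le n<\infty$, $g=\infty$ and $b=3$. No triple is hard or borderline for $\ct$.
\end{definition}

\begin{theorem}\label{thm:verif}
Fix $\pref\in\{\ct,\ca,\pca\}$ and a triple $(n,g,b)$. On $\RCG(n,g,b)$, with multiplicities in unary, the problem $\NE^\pref$ is:
\begin{enumerate}
\item $\coNP$-complete, if the triple is hard for $\pref$;
\item in $\mathrm{coRP}$, and equivalent to $\EM$ under polynomial-time Turing reductions, if the triple is borderline for $\pref$;
\item in $\PTIME$ otherwise.
\end{enumerate}
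\end{theorem}

\begin{proof}
Item~1 follows from Lemmas~\ref{lem:two} and~\ref{lem:small}. For item~2, the complement of $\NE^\pref$ reduces to a disjunction of instances of $\EM$ by Proposition~\ref{prop:matching}(2), so it is in $\mathrm{RP}$. Lemma~\ref{lem:em} gives the converse reduction.

For item~3, Fact~\ref{fact:known} covers $\ct$, $n=1$ and $b=1$, and Proposition~\ref{prop:smallgoals} covers $g=1$. So let $\pref\neq\ct$ and $n,g,b\ge2$. If $n=\infty$, the only case that is not hard is $\pca$ with $g=b=2$, which is in Proposition~\ref{prop:smallgoals}. If $n$ and $g$ are finite, Proposition~\ref{prop:both} applies. If $n$ is finite and $g=\infty$, then $b=2$, or $b=3$ and $n=2$, and Proposition~\ref{prop:matching} applies.
\end{proof}

\section{The complexity of existence}\label{sec:exist}

Lemmas~\ref{lem:two} and~\ref{lem:small} already settle $\ENE^\pref$ for the hard triples. It remains to locate the boundary of $\NP$-hardness. The reductions in this section are from the satisfiability of a 3CNF $\psi$.

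\subsection{Bundles of size two}

When no two goals share a resource, nothing is ever oversubscribed, and the three kinds of preferences coincide. The second half of the next proposition is essentially Theorem~3 of Deligkas et al.~\cite{DGJNY25}, which concerns public goods games. We include a short direct proof of it.

\begin{proposition}\label{prop:np}
For all three kinds of preferences, $\ENE^\pref$ is $\NP$-hard on $\RCG(2,\infty,2)$ and on $\RCG(\infty,1,2)$, even when no two goals share a resource.
\end{proposition}

\begin{proof}
Consider the conflict graph on $O$ alone. Let $F$ be its set of edges, which is non-empty, and let $c(o)$ be the clause of the occurrence $o$. The formula is satisfiable iff some independent set meets every clause.

\emph{Two players.} With occurrences, edges and clauses as resources, let
\begin{align*}
\gamma_1&=A\cdot\prod_{o\in O}o, &
\epsilon_1&=\{A\cdot B\}\uplus\{o\cdot c(o)\mid o\in O\},\\
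\gamma_2&=B\cdot\prod_{e\in F}e\cdot\prod_{j=1}^m c_j, &
\epsilon_2&=\{e\cdot o\mid o\in e\in F\}\uplus\{c_j\cdot A\mid1\le j\le m\}.
\end{align*}
Let $P$ be an equilibrium. If $P_1=\emptyset$, then $B$ is absent, $P_2=\emptyset$, and $\epsilon_1$ is a profitable deviation. So player~1 contributes and is satisfied. If $P_2=\emptyset$, then $A\cdot B\in P_1$, and $\epsilon_2$ is a profitable deviation. So both players are satisfied, and $A\cdot B\in P_1$. Let $I=\{o\mid o\cdot c(o)\in P_1\}$. By the minimality of $P_1$, player~2 supplies neither $A$ nor any $o\in I$. Hence he supplies no clause, and $I$ meets every clause. He supplies each edge together with one of its ends, so $I$ is independent.

Conversely, let $I$ be an independent set that meets every clause. For each edge $e$, let player~2 contribute one bundle $e\cdot o$ with $o\notin I$. Let player~1 contribute $A\cdot B$, and $o\cdot c(o)$ for every $o$ that player~2 does not supply. Both are satisfied, and each contributed bundle is the only source of some resource in its owner's goal. This is an equilibrium.

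\emph{Goals of size one.} For each edge $e$, a player has goal $e$ and endowment $\{e\cdot o\mid o\in e\}$. For each $o\in O$, a player has goal $o$ and endowment $\{o\cdot c(o)\}$. For each clause $c$, three players have goals $c,c',c''$ and respective endowments $\{c\cdot c'\}$, $\{c'\cdot c''\}$, $\{c''\cdot c\}$. A profile is an equilibrium iff each player contributes one bundle when nobody else supplies his goal, and nothing otherwise.

In an equilibrium, every edge player contributes, so the contributing occurrence players form an independent set. This set meets every clause, since otherwise the three players of that clause would have to alternate around an odd cycle. Conversely, given $I$, let each edge player pick an end outside $I$, and let the occurrence players who are not picked contribute. In each clause $c$, let only the player with goal $c'$ contribute. This is an equilibrium.
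\end{proof}

\subsection{Atomic endowments}

Now let $b=1$, and write $a_j=\flat(\epsilon_j)$. Under $\ca$ an equilibrium always exists (Fact~\ref{fact:known}). We treat the other two kinds of preferences in turn.

\paragraph{Contention-tolerance.}
Let $S(x)=\{j\mid\gamma_j\le x+a_j\}$. Let $\Phi(x)$ be the maximum of the goals of the players in $S(x)$, or zero if there are none. Both maps are monotone.

\begin{lemma}\label{lem:fix}
Let $b=1$. Under $\ct$, a vector $x$ is the supply of an equilibrium iff $\Phi(x)=x$ and, for every resource $r$,
\begin{equation}\label{eq:feas}
x(r)\le\sum_{j\in S(x):\ \gamma_j(r)=x(r)}a_j(r).
\end{equation}
\end{lemma}

\begin{proof}
In an equilibrium with supply $x$, unsatisfied players contribute nothing and have no good reply. So $S(x)=\sat(x)$, and $\Phi(x)\le x$. A player $j$ who contributes $r$ is satisfied, and $\gamma_j(r)=x(r)$ by minimality. This gives $\Phi(x)=x$ and~\eqref{eq:feas}.

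Conversely, $\Phi(x)=x$ implies $S(x)=\sat(x)$. For each $r$, let the players in the sum~\eqref{eq:feas} contribute $x(r)$ copies of $r$ in total. Each contributor is satisfied, and ceases to be if he withdraws anything. The unsatisfied players contribute nothing and are outside $S(x)$, so they have no good reply.
\end{proof}

\begin{proposition}\label{prop:ct}
The problem $\ENE^\ct$ is $\NP$-hard on $\RCG(\infty,3,1)$. It is in $\PTIME$ on $\RCG(\infty,2,1)$, and on $\RCG(n,\infty,1)$ for every finite $n$.
\end{proposition}

\begin{proof}
For hardness, we use the following players.
\begin{itemize}
\item For each literal $l$, two players have goal $l^2$ and endowment $\{l\}$.
\item For each clause $c$, there are players with goals $A_c$, $A_c^2$, and $A_c^2\cdot l$ for each literal $l$ of $c$. Each has endowment $\{A_c\}$.
\item For each variable $z$, there are two players, with goals $B_z\cdot z\cdot\lnot z$ and $B_z^2$. Each has endowment $\{B_z\}$.
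\end{itemize}
Let $x$ be as in Lemma~\ref{lem:fix}. The player with goal $A_c$ is in $S(x)$, so $x(A_c)\ge1$. Then the player with goal $A_c^2$ is in $S(x)$, so $x(A_c)=2$. By~\eqref{eq:feas}, a player with goal $A_c^2\cdot l$ is in $S(x)$ too. So some literal of $c$ is present. If $z$ and $\lnot z$ were both present, the same argument would give $x(B_z)=2$, which violates~\eqref{eq:feas}. Hence $\psi$ is satisfiable. Conversely, given a satisfying valuation, let $x$ be $2$ on the true literals and on all $A_c$, and $0$ elsewhere. It meets the conditions of Lemma~\ref{lem:fix}.

For finite $n$, the map $\Phi$ takes at most $2^n$ values, each the maximum of a set of goals. We test all these maxima.

For $g=2$, iterating $\Phi$ from zero reaches its least fixed point $x^*$ in at most $2|\Res|$ steps. If $x^*$ satisfies~\eqref{eq:feas}, there is an equilibrium. Suppose that it fails at $r$, so that $x^*(r)\ge1$. If $x^*(r)=1$, consider the last iterate $x$ with $x(r)=0$. Some $j\in S(x)\subseteq S(x^*)$ has $\gamma_j(r)=1$, and therefore $a_j(r)\ge1$. Then~\eqref{eq:feas} holds at $r$, a contradiction. So $x^*(r)=2$, and every fixed point $x$ has $x(r)=2$. The players with $\gamma_j(r)=2$ are those with goal $r^2$, and they all belong to $S(x)$. Thus the inequality at $r$ is the same for every fixed point, and there is no equilibrium.
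\end{proof}

\paragraph{Private contention-aversity.}
Here hardness starts with goals of size two.

\begin{proposition}\label{prop:pca}
The problem $\ENE^\pca$ is $\NP$-hard on $\RCG(\infty,2,1)$. It is in $\PTIME$ on $\RCG(\infty,1,1)$, and on $\RCG(n,\infty,1)$ for every finite $n$.
\end{proposition}

\begin{proof}
\emph{Hardness.} For each literal $l$, a player has goal $l$ and endowment $\{l\}$. For each variable $z$, a dummy has goal $z\cdot\lnot z$. For each clause $c$, there are:
\begin{itemize}
\item a player $u_c$ with goal $B_c\cdot D_c$ and endowment $\{B_c,D_c,D_c\}$;
\item a player $v_c$ with goal $D_c\cdot A_c$ and endowment $\{D_c,A_c,A_c\}$;
\item dummies with goals $D_c$, $A_c\cdot B_c$, and $B_c\cdot l$ for each literal $l$ of $c$.
\end{itemize}
Suppose that $u_c$ contributes in an equilibrium, which is then good for him. The only copy of $B_c$ is present and not oversubscribed, so $A_c$ is absent. Hence $v_c$ is unsatisfied and contributes nothing. Because of the dummy with goal $D_c$, player $u_c$ supplies two copies of $D_c$. Now the whole endowment of $v_c$ is a good reply: supply and demand are then both three for $D_c$, and both two for $A_c$. This is a contradiction.

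So $u_c$ contributes nothing. Then $v_c$ has no good reply, since he would have to share one copy of $D_c$ with a dummy. So he contributes nothing either. In this situation $u_c$ has a good reply, namely his whole endowment, iff no literal of $c$ is present. Hence, in an equilibrium, every clause has a literal present. If $z$ and $\lnot z$ were both present, $z$ would be oversubscribed, and the profile would not be good for its contributor. So $\psi$ is satisfiable.

Conversely, given a satisfying valuation, let exactly the players of the true literals contribute. Each of them plays a minimal good reply. The player of a false literal has no good reply, because of the dummy of his variable. By the previous paragraph, neither has any $u_c$ or $v_c$. This is an equilibrium.

\emph{Goals of size one.} Let $d_r$ players have goal $r$. They find $x$ good iff $x(r)\ge d_r$. If together they own at least $d_r$ copies of $r$, let them contribute exactly $d_r$ copies. Let nothing else be contributed. This is always an equilibrium.

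\emph{Finitely many players.} Consider an equilibrium with supply $x$, and let $S=\sat(x)$. If $i$ contributes $r$, then $r\in\supp(\gamma_i)$ and $x(r)=\dem(x)(r)$, since otherwise he could withdraw one copy. An absent resource has no demand. Hence $x=\gamma_S$.

We therefore enumerate the sets $S\subseteq N$ and put $x=\gamma_S$. We keep $S$ if $\sat(x)=S$ and no player outside $S$ has a good reply when the others supply $x$. This can be tested by Proposition~\ref{prop:matching}(1). The supply $x$ is good for all players in $S$. It remains to decide whether $x$ can be written as $\sum_{i\in S}p_i$, with $p_i\le a_i$ and $\supp(p_i)\subseteq\supp(\gamma_i)$, so that no $i\in S$ has a good reply strictly below $p_i$.

We claim that $i$ has such a reply iff there is a set $T$ with $i\in T\subsetneq S$ such that, for every $j\in S\setminus T$, some resource $r$ satisfies
\begin{equation}\label{eq:witness}
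\max\bigl(x(r)-p_i(r),\ \gamma_T(r)\bigr)<\gamma_j(r).
\end{equation}
Write $y_T=\max(x-p_i,\gamma_T)$. Since $x-p_i\le y_T\le x$, player $i$ can reach $y_T$ by withdrawing atoms. If the condition holds, then $\sat(y_T)=T$. So $y_T$ is good for $i$ and differs from $x$. Conversely, let $x'\ne x$ be good for $i$, with $x-p_i\le x'\le x$, and put $T=\sat(x')$. We have $x'\ge\gamma_T$ on $\supp(\gamma_i)$ by goodness, and $x'=x\ge\gamma_T$ elsewhere. Hence $T\ne S$ and $y_T\le x'$. No $j\in S\setminus T$ is satisfied by $x'$, so none is satisfied by $y_T$. This proves the claim.

For each resource $r$ there are polynomially many admissible splits $(p_i(r))_{i\in S}$ of $x(r)$, and splits of different resources can be chosen independently. Each split determines the set of triples $(i,T,j)$ for which~\eqref{eq:witness} holds at $r$. By the claim, the union of these sets over all $r$ determines whether the profile is an equilibrium. There are at most $n^22^n$ triples, a constant. So all attainable unions can be computed in polynomial time, one resource after another.
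\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:exist}
Fix $\pref\in\{\ct,\ca,\pca\}$ and a triple $(n,g,b)$. Consider $\ENE^\pref$ on $\RCG(n,g,b)$, with multiplicities in unary.
\begin{enumerate}
\item If the triple is hard for $\pref$, the problem is $\Sig$-complete.
\item If the triple is borderline for $\pref$, the problem is $\NP$-hard and in $\mathrm{MA}$. It is $\NP$-complete iff $\EM\in\coNP$.
\item Otherwise, it is $\NP$-complete in the following cases, and in $\PTIME$ in all others:
\begin{itemize}
\item the triple dominates $(2,\infty,2)$ or $(\infty,1,2)$;
\item $\pref=\pca$ and the triple dominates $(\infty,2,1)$;
\item $\pref=\ct$ and the triple dominates $(\infty,3,1)$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
Item~1 follows from Lemmas~\ref{lem:two} and~\ref{lem:small}.

In item~2, $\NP$-hardness is Proposition~\ref{prop:np}. A guessed profile can be verified in $\mathrm{coRP}$ by Theorem~\ref{thm:verif}, which gives membership in the Merlin--Arthur class $\mathrm{MA}$. Suppose $\EM\in\coNP$. Then an equilibrium, with certificates that all the associated instances of $\EM$ are negative, is an $\NP$ witness. Conversely, if the problem is in $\NP$, then Lemma~\ref{lem:em} puts $\EM$ in $\coNP$.

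In item~3, the problem is in $\NP$ by Theorem~\ref{thm:verif}. The listed cases are $\NP$-hard by Propositions~\ref{prop:np}, \ref{prop:ct} and~\ref{prop:pca}. Consider an unlisted case. If $b\ge2$, then either $n=1$, and an equilibrium exists by Fact~\ref{fact:ne}, or $n$ and $g$ are finite, and Proposition~\ref{prop:both} applies. If $b=1$, we use Fact~\ref{fact:known} for $\ca$. For $\ct$ we have $n<\infty$ or $g\le2$, and for $\pca$ we have $n<\infty$ or $g=1$. These cases are in Propositions~\ref{prop:ct} and~\ref{prop:pca}.
\end{proof}

In particular, a borderline existence problem is not $\Sig$-hard unless the polynomial hierarchy collapses. Indeed $\mathrm{MA}\subseteq\mathrm{AM}$, and $\coNP\subseteq\mathrm{AM}$ implies a collapse~\cite{BHZ87}.

\section{Conclusions}\label{sec:concl}

Table~\ref{tab:summary} displays the two theorems. With contention-averse players, the triples for which verification is $\coNP$-complete in Theorem~\ref{thm:verif} are those for which existence is $\Sig$-complete in Theorem~\ref{thm:exist}. Neither having two players nor having goals of size two removes this hardness, but bounding both parameters does. Public and private contention-aversity differ for verification at the single triple $(\infty,2,2)$.

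\begin{table}[ht]
\centering\small
\begin{tabular}{lllccccc}
\toprule
$n$&$g$&$b$&$\NE^\ca$&$\NE^\pca$&$\ENE^\ct$&$\ENE^\ca$&$\ENE^\pca$\\
\midrule
$1$&any&any&P&P&P&P&P\\
finite&finite&any&P&P&P&P&P\\
\midrule
finite, $\ge2$&$\infty$&$1$&P&P&P&P&P\\
finite, $\ge2$&$\infty$&$2$&P&P&NP-c&NP-c&NP-c\\
$2$&$\infty$&$3$&P&P&NP-c&NP-c&NP-c\\
finite, $\ge3$&$\infty$&$3$&$\equiv\EM$&$\equiv\EM$&NP-c&$(*)$&$(*)$\\
finite, $\ge2$&$\infty$&$\ge4$&coNP-c&coNP-c&NP-c&$\Sig$-c&$\Sig$-c\\
\midrule
$\infty$&$1$&$1$&P&P&P&P&P\\
$\infty$&$2$&$1$&P&P&P&P&NP-c\\
$\infty$&$\ge3$&$1$&P&P&NP-c&P&NP-c\\
$\infty$&$1$&$\ge2$&P&P&NP-c&NP-c&NP-c\\
$\infty$&$2$&$2$&coNP-c&P&NP-c&$\Sig$-c&NP-c\\
$\infty$&\multicolumn{2}{l}{all other pairs}&coNP-c&coNP-c&NP-c&$\Sig$-c&$\Sig$-c\\
\bottomrule
\end{tabular}
\caption{Complexity on $\RCG(n,g,b)$ with unary multiplicities. P stands for $\PTIME$. The entries $(*)$ are $\NP$-hard, in $\mathrm{MA}$, and $\NP$-complete iff $\EM\in\coNP$. The cases in Fact~\ref{fact:known} are due to~\cite{Tro24}, as are those of $\NE^\ca$, $\NE^\pca$ and $\ENE^\ct$ at $(\infty,\infty,\infty)$.}
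\label{tab:summary}
\end{table}

\paragraph{Related work.}
The closest work is~\cite{Tro24}, which builds on the individual resource games of~\cite{Tro16,Tro20}. We borrow several devices from it. Dummies that punish a choice by creating contention appear in its hardness proof for $\NE$. Its hardness proof for $\ENE^\ct$ already switches on a cycle of deviations, and uses bundles of size two, with many players and one large goal. Our three cycle players, and our use of the bundle $A\cdot B$, adapt its examples of games without equilibria.

Other ingredients are classical. The rings in Lemma~\ref{lem:two} are the truth-setting components of the usual reduction to three-dimensional matching~\cite{GJ79}. Forcing $\binom k2$ pairs onto $k$ vertices is a familiar way to encode a clique. The ports in Proposition~\ref{prop:matching} follow Tutte's reduction of degree constraints to perfect matchings~\cite{Tut54}, and replacing small weights by red and blue paths is standard in work on $\EM$.

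Boolean games show the same pair of complexities, $\coNP$ for verification and $\Sig$ for existence~\cite{BLLZ06}. There the goals are arbitrary formulas, whereas here they are multisets and the negative constraints come from contention. In public goods games on directed networks, odd cycles obstruct equilibria and existence is $\NP$-complete~\cite{PP23}. This remains so when each buyer shares with a single neighbour~\cite{DGJNY25}, a result that rests on the spanning galaxy problem.

An equivalence with Exact Matching has also been found for partitioned matching games~\cite{BBKPP23}. Recent preprints announce deterministic algorithms for $\EM$, in polynomial time on bipartite graphs~\cite{Du26} and in subexponential time on general graphs~\cite{Goe26}. We use neither. Lemma~\ref{lem:em} shows that the borderline games encode the problem on general graphs.

\paragraph{Open problems and future work.}
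Whether verification is in $\PTIME$ for the borderline triples is exactly the question whether $\EM$ is. Several of our algorithms rely on unary multiplicities, and we have not classified games whose quantities are written in binary. Our running times for finite $n$ have exponents that depend on $n$, which invites a parameterized analysis. The number of resource types would be a natural fourth parameter.

\end{document}
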